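# Facility Location with Private Fractional Preferences: Under Group Strategy-Proofness, a Blind Lottery Is Optimal up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the facility location game of Fang and Liu, in which $k$ out of $m>k$ facilities are built on $[0,1]$ for $n\ge2$ agents with fractional preferences. We ask how much a randomized mechanism can gain from private preferences if it must be group strategy-proof, meaning that no coalition can raise the expected utility of every member by misreporting.

It can gain only a constant factor. A uniformly random choice of facilities, located at the median agent, has approximation ratio $2m/k$. Every group strategy-proof mechanism has ratio at least $(1-\frac1n)\frac mk$ when $k\ge2$ and at least $\frac m2$ when $k=1$, even if positions are public. When $k\ge2$ and all agents share a position, the uniform lottery is optimal up to the factor $1-\frac1n$, and exactly optimal among anonymous mechanisms. In contrast, individual strategy-proofness allows ratio $O(\sqrt{m\log m})$. The lower bound follows from a local dictatorship theorem for linear utilities that assumes no efficiency, anonymity or continuity.

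For one facility out of two, we also improve the randomized group strategy-proof upper bound from 4 to 3.

## KEYWORDS

Facility location game; Fractional preferences; Group strategy-proofness; Randomized mechanisms; Approximation

## 1 INTRODUCTION

A town has $m$ proposals for public facilities and money for $k$ of them. Its residents differ in where they live and in how much each proposal matters to them. Fang and Liu [7] model this by giving each agent a position in $[0,1]$ and one unit of weight to divide among the facilities. They distinguish three settings:

- Known-preferences setting: only positions can be misreported.
- Known-positions setting: only weights can be misreported.
- General setting: both can be misreported.

For private weights, with $k=1$ and $m=2$, they give three randomized mechanisms. Two use the reports, and both are shown to be manipulable by coalitions. The third resists coalitions, but it reads no report: it tosses a coin and builds at the midpoint.

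This suggests a question. *If agents can collude, is it worth asking for their preferences at all?*

The obstacle is vote trading. Fractional weights let an agent care greatly about one decision and little about another, so two agents who influence different decisions can exchange favours. We show that preventing all such exchanges leaves a mechanism within a constant factor of one that never asks. It does not matter how finely the mechanism randomizes.

### 1.1 Related Work

Approximate mechanism design for facility location was initiated by Procaccia and Tennenholtz [13], and fractional preferences were introduced by Fong et al. [8]. Deligkas et al. [5] studied limited resources with approval preferences. There, building the $k$ most approved facilities at the midpoint is strategy-proof and 2-approximate, although it is not group strategy-proof for $k\ge2$. Kanellopoulos and Voudouris [11] added candidate locations.

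The closest work is [7]. For private preferences with $k=1$ and $m=2$, it bounds the best randomized ratio between 1.2 and 4. For general $k$ and $m$, it gives deterministic lower bounds of at most 2 and no mechanism.

When all agents share a position, the game resembles voting with unit-sum utilities. The harmonic rule of Boutilier et al. [3] has ratio $O(\sqrt{m\log m})$ for one winner. Bhaskar et al. [2] studied truthful mechanisms, including several winners and the case of two candidates. Our upper bounds in Sections 5.2 and 5.3 adapt these ideas, and the main contribution of this paper is the lower bound.

Gibbard [9] characterized the strategy-proof rules that map rankings to lotteries, and Barberà [1] the group strategy-proof ones. Those results do not cover cardinal reports. The dictatorship theorems for cardinal reports of Hylland [10] and Dutta et al. [6] assume unanimity, which an approximation mechanism need not satisfy. So does the theorem of Tang et al. [16] on group strategy-proof location in strictly convex spaces.

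Chen and Wang [4] prove dictatorship for unanimous strategy-proof rules with linear utilities and outcomes on a strictly convex boundary. Their planar analysis shows that a mixed derivative vanishes, and Step 1 of our Lemma 4.1 is a pointwise version of that fact. Our induction merges agents in the standard way [4, 15].

### 1.2 Our Contribution

Table 1 lists the bounds. Each holds in both the known-positions and the general setting.

**Table 1: Ratios of randomized mechanisms with private preferences, for $n\ge2$ and $k<m$. SP and GSP mean strategy-proof and group strategy-proof in expectation, and $H_m=\sum_{\ell\le m}1/\ell$.**

| Case | Lower bound | Upper bound |
|---|---|---|
| GSP, $k\ge2$ | $(1-\frac1n)\frac mk$ (Thm. 4.2) | $\frac{2m}k$ (Thm. 5.1) |
| GSP, $k\ge2$, common position | $(1-\frac1n)\frac mk$; $\frac mk$ if anonymous (Thm. 4.2) | $\frac mk$ (Thm. 5.1) |
| GSP, $k=1$ | $\frac m2$ (Thm. 4.2) | $2m$; $\frac{3m}2$ for even $m$ (Thms. 5.1, 5.2) |
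| SP | not studied here | $2\sqrt{mH_m}$ (Thm. 5.3) |

The optimal GSP ratio is therefore $\Theta(m/k)$. For fixed $k$, the last row shows that resisting coalitions costs a factor $\Omega(\sqrt{m/\log m})$.

The main tool is Theorem 4.1. Roughly, it says that a GSP mechanism must have a dictator if it can serve every agent who cares about at most two facilities better than it can serve an agent who cares equally about all.

We also observe that vote trading occurs when preferences are public. This corrects two claims of group strategy-proofness in [7].

#### 1.2.1 Paper Organization

Section 2 defines the model. Section 3 gives the example with public preferences. Section 4 proves the lower bound, Section 5 presents the mechanisms, and Section 6 lists open problems.

## 2 PRELIMINARIES

Agent $i\in N=\{1,\dots,n\}$ has a position $x_i\in[0,1]$ and a preference $p_i$ in the simplex $\Delta=\{p\in\mathbb R^m_{\ge0}:\sum_jp_j=1\}$. An outcome is a set $S$ of $k$ distinct facilities from $F_1,\dots,F_m$, with a location $y_j\in[0,1]$ for each $F_j\in S$. It gives agent $i$ the utility
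$$\sum_{F_j\in S}p_{i,j}\,(1-|x_i-y_j|).$$

A mechanism maps reports to a probability distribution over outcomes. It is *group strategy-proof* (GSP) if no coalition has a joint misreport that strictly increases the expected utility of every member. It is *strategy-proof* (SP) if this holds for coalitions of size one. Coalitions are thus evaluated in expectation, as in [7, Theorem 5.2]. A mechanism is *anonymous* if permuting the agents does not change its output.

Let $SU$ be the expected sum of utilities and $OPT\le n$ the largest possible sum. The approximation ratio is the supremum of $OPT/SU$ over instances with $n$ agents. Lower bounds for the known-positions setting apply to the general setting, and mechanisms for the general setting apply to the known-positions setting.

We use standard facts from convex analysis [14, Sections 23–25]. For a bounded set $X\subset\mathbb R^m$, the support function $h(z)=\sup_{q\in X}z\cdot q$ is convex, Lipschitz and positively homogeneous. It is differentiable at almost every point of $\Delta$. At such a point $z$, the unique maximizer of $z\cdot q$ over the closure of $X$ is $\nabla h(z)$, and maximizers for $z'$ converge to it as $z'\to z$.

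## 3 KNOWN-PREFERENCES SETTING

We begin with a small instance of vote trading. Two mechanisms of [7] locate each facility at its own weighted median. Their Mechanism 6.1 builds the $k$ facilities of largest total weight. Their Mechanism 3.2 builds one of two facilities at random, and the probabilities proposed there are $\frac12$ each when the total weights are equal.

**Proposition 3.1.** *Mechanism 3.2 of [7] with these probabilities is not GSP in expectation. Mechanism 6.1 of [7] is not GSP for $k=2$ and $m=3$.*

*Proof.* Place four agents at $0,\frac13,\frac23,1$. Their weights on $F_1$ are $\frac18,\frac34,\frac14,\frac78$, and their remaining weight is on $F_2$. Both facilities have total weight 2. The weighted median is $\frac23$ for $F_1$ and $\frac13$ for $F_2$.

If both facilities are built there, agents 2 and 3 each get $\frac34\cdot\frac23+\frac14=\frac34$. If both agents report position $\frac12$, both medians move to $\frac12$ and each agent gets $\frac56$. Under Mechanism 3.2, all these utilities are halved. □

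The individual strategy-proofness and the ratios of these mechanisms are unaffected, and Mechanism 3.2 remains a lottery over deterministic GSP mechanisms. The deterministic bound of 2 is also easily restored. Building the $k$ facilities of largest total weight at $\frac12$ uses no report and obtains at least half of their total weight.

## 4 KNOWN-POSITIONS SETTING

Throughout this section all agents are at one known position $x$. Given the reports, put
$$q_j=\mathbb E\big[\mathbf 1\{F_j\in S\}\,(1-|x-y_j|)\big].$$
An agent with preference $p$ has expected utility $p\cdot q$, and
$$q\ge0,\qquad \sum_jq_j\le k. \tag{1}$$

The inequality can be strict, since a mechanism can waste utility by building far away. This permits GSP mechanisms that are neither dictatorial nor confined to two outcomes.

For example, let $k=1$ and $x=0$. If a strict majority has $p_{i,j}>\frac12$ for the same $j$, implement $q=\frac2me_j$ by building $F_j$ at $1-\frac2m$. Otherwise implement $q=(\frac1m,\dots,\frac1m)$. A coalition that creates a majority for $F_j$ contains an agent who does not prefer it to the default. A coalition that destroys one contains an agent who already has her best outcome. So the mechanism is GSP. However, it gives only $\frac1m$ to an agent who divides her weight equally between two facilities. We will see that this weakness is unavoidable without a dictator.

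Let $D$ be the relative interior of $\Delta$, and call its points *types*. Topological notions for subsets of $D$ are relative to $D$. A *rule* is a bounded map $f:D^n\to\mathbb R^m$, where type $p$ values an outcome $q$ at $p\cdot q$. Group strategy-proofness is defined as before.

Let $U$ be the support function of the range of $f$. If $f$ is GSP, applying the definition to the coalition $N$ gives
$$p\cdot f(p,\dots,p)=U(p)\qquad(p\in D). \tag{2}$$
An agent of type $p$ is *satisfied* if her utility is $U(p)$. Where $U$ is differentiable, write $T(p)=\nabla U(p)$. Such a type is satisfied exactly when the outcome is $T(p)$.

Finally, let $E\subseteq\Delta$ be the set of preferences with at most two positive weights. This is the union of the edges of $\Delta$.

**Theorem 4.1 (local dictatorship).** *Let $f$ be a GSP rule and $t$ a real number. Suppose that $U>t$ on $E$ and that $K=\{p\in D:U(p)<t\}$ is nonempty. Then some fixed agent is satisfied at every profile in which her type lies in $K$.*

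We call such an agent a *dictator on $K$*.

### 4.1 Two agents

Let $f(p,r)$ be a GSP rule for two agents. The *menu* of agent 2 is $\{f(p,r):r\in D\}$. Denote its support function by $U_2(\cdot\mid p)$, so that $U_2(r\mid p)=r\cdot f(p,r)$. Define $U_1(\cdot\mid r)$ symmetrically. Agent 2 is unsatisfied exactly on the open set
$$O_p=\{r\in D:U_2(r\mid p)<U(r)\}.$$

The first lemma turns the absence of vote trading into a local statement: an unsatisfied agent cannot affect the other agent's utility.

**Lemma 4.1.** *For every $p\in D$, the function $r\mapsto p\cdot f(p,r)$ is locally constant on $O_p$.*

*Proof.* Fix $r\in O_p$. By (2), $r\ne p$. Put $z_s=p+s(r-p)$, and take any $\bar s>1$ with $z_{\bar s}\in D$. For $s,w\in[0,\bar s]$ define
$$\pi(s,w)=p\cdot f(z_s,z_w),\qquad \sigma(s,w)=(r-p)\cdot f(z_s,z_w).$$
Type $z_\tau$ values this outcome at $\pi+\tau\sigma$.

By strategy-proofness, $V_1=\pi+s\sigma$ is convex in $s$ with subgradient $\sigma$, and $V_2=\pi+w\sigma$ is convex in $w$ with subgradient $\sigma$. Hence $\sigma$ is nondecreasing in each variable, and increments of $V_1$ in $s$ and of $V_2$ in $w$ are integrals of $\sigma$.

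*Step 1: the effects of the two agents add.* Consider a rectangle $[s_0,s_1]\times[w_0,w_1]$ with $s_1<w_0$. On it write $\sigma(s,w)=\alpha(s)+\beta(w)+M(s,w)$, where
$$\alpha(s)=\sigma(s,w_0),\qquad \beta(w)=\sigma(s_0,w)-\sigma(s_0,w_0).$$
Thus $M(s,w)$ is the double difference of $\sigma$ over $[s_0,s]\times[w_0,w]$. The double differences of $V_1$ and $V_2$ over this rectangle are, respectively,
$$(s-s_0)\beta(w)+\int_{s_0}^sM(\tau,w)\,d\tau,\qquad (w-w_0)(\alpha(s)-\alpha(s_0))+\int_{w_0}^wM(s,\tau)\,d\tau.$$
Taking the double difference of the identity $V_2-V_1=(w-s)\sigma$, the terms in $\alpha$ and $\beta$ cancel, and we obtain
$$(w-s)M(s,w)=\int_{w_0}^wM(s,\tau)\,d\tau-\int_{s_0}^sM(\tau,w)\,d\tau.$$
If the two side lengths sum to less than $w_0-s_1$, this bounds $\sup|M|$ by a proper fraction of itself, so $M=0$. Double differences add under subdivision. Hence $M=0$ on every rectangle with $s_1<w_0$.

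*Step 2: agent 1 has an effect.* Strategy-proofness gives $z_s\cdot f(z_s,r)\ge z_s\cdot f(r,r)$. By (2) and boundedness, $r\cdot f(z_s,r)\to U(r)$ as $s\uparrow1$. Since $r\in O_p$, some $s_1<1$ satisfies
$$\pi(s_1,1)+\sigma(s_1,1)>\pi(0,1)+\sigma(0,1).$$
Type $p$ cannot gain by reporting $z_{s_1}$, so $\pi(s_1,1)\le\pi(0,1)$. Therefore $\sigma(s_1,1)>\sigma(0,1)$.

On $[0,s_1]\times[1,\bar s]$ we thus have $\sigma=\alpha(s)+\beta(w)$, with both functions nondecreasing and $\alpha$ nonconstant.

*Step 3: agent 2 has no effect.* Suppose that $\beta$ is also nonconstant, and let $g=1-s_1$. Choose intervals $I=[s,s']\subseteq[0,s_1]$ and $J=[w',w]\subseteq[1,\bar s]$, each shorter than $g/2$, on which the increments $\alpha(I)$ and $\beta(J)$ are positive. We can arrange that
$$|I|\,\alpha(I)<g\,\beta(J)\qquad\text{and}\qquad |J|\,\beta(J)<g\,\alpha(I). \tag{3}$$
Indeed, suppose the first inequality fails. Replace $I$ by its half with the larger increment. The new increment is at least $g\beta(J)/(2|I|)>\beta(J)$, where $|I|$ is the old length, so the second inequality holds after this step. Repeat until the first holds as well, which happens because $|I|\alpha(I)\to0$. If instead the second inequality fails, argue symmetrically.

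Let the true types be $z_s$ and $z_w$. First let agent 2 report $z_{w'}$. This lowers $\sigma$ by $\beta(J)$ and is weakly good for type $z_{w'}$. So agent 1 gains at least $g\beta(J)$, and agent 2 loses at most $|J|\beta(J)$.

Next let agent 1 report $z_{s'}$. This raises $\sigma$ by $\alpha(I)$ and is weakly good for type $z_{s'}$. So agent 2 gains at least $g\alpha(I)$, and agent 1 loses at most $|I|\alpha(I)$. By (3), both agents strictly gain overall, a contradiction.

Hence $\sigma(0,w)$ is constant for $w\in[1,\bar s]$. By agent 2's incentive constraints, so is $\pi(0,w)$. In other words, *both $p\cdot f(p,\cdot)$ and $r\cdot f(p,\cdot)$ are constant on the part of the ray from $p$ through $r$ that starts at $r$ and lies in $D$.*

*Step 4: from rays to neighbourhoods.* Around any point of $O_p$, choose a ball $X$ and $\varepsilon\in(0,1)$ such that the segment $\{r+\lambda(r-p):|\lambda|\le\varepsilon\}$ lies in $O_p$ for every $r\in X$.

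Apply Step 3 at the endpoint of this segment nearer to $p$. It shows that $f(p,r)$ is optimal in agent 2's menu for every type on the segment. After rescaling, $f(p,r)$ maximizes $(r+\tau p)\cdot q$ over the menu whenever $|\tau|\le\varepsilon/2$.

Take $r,r'\in X$, with outcomes $q=f(p,r)$ and $q'=f(p,r')$. Adding $(r+\tau p)\cdot(q-q')\ge0$ and $r'\cdot(q'-q)\ge0$, for $\tau=\pm\varepsilon/2$, gives
$$\tfrac\varepsilon2\,|p\cdot(q-q')|\le(r-r')\cdot(q-q').$$
Divide $[r,r']$ into $L$ equal parts and sum this inequality over the parts. The right sides telescope to $(r-r')\cdot(q-q')/L$. Letting $L\to\infty$ yields $p\cdot q=p\cdot q'$. □

Fix a countable dense set $R\subset D$. Call a type *regular* if $U$ and all the functions $U_1(\cdot\mid r)$ and $U_2(\cdot\mid r)$, for $r\in R$, are differentiable there. Regular types are dense. For an outcome $q$ in the range, let
$$W(q)=\{z\in D:z\cdot q<U(z)\}$$
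be the set of types that $q$ leaves unsatisfied. A regular type $z$ lies in $W(q)$ exactly when $q\ne T(z)$.

**Lemma 4.2.** *Let $p$ be regular, $r\in O_p$ and $q=f(p,r)$. Then $f(p,\cdot)=q$ on the connected component of $W(q)$ that contains $r$.*

*Proof.* For $z\in R$, regularity gives $f(p',z)\to f(p,z)$ as $p'\to p$. The functions $U_2(\cdot\mid p')$ have a common Lipschitz constant, so they converge uniformly on $D$ to $U_2(\cdot\mid p)$. Hence a closed ball $X\subset O_p$ lies in $O_{p'}$ for all $p'$ near $p$.

By Lemma 4.1, for $z,z'\in X\cap R$ the functions $U_1(\cdot\mid z)$ and $U_1(\cdot\mid z')$ agree near $p$. Their gradients at $p$ therefore agree, so $f(p,z)=f(p,z')$. It follows that $U_2(\cdot\mid p)$ is linear on $X$, and so $f(p,\cdot)$ is constant on the interior of $X$.

Thus $f(p,\cdot)=q$ on the component $O$ of $O_p$ containing $r$, and $O\subseteq W(q)$. A boundary point $z$ of $O$ in $D$ is outside $O_p$, so $U(z)=U_2(z\mid p)=z\cdot q$. Hence $O$ is open and closed in $W(q)$, and is a component of it. □

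From now on, assume the hypotheses of Theorem 4.1. Let $K^*$ be the set of regular types in $K$.

**Lemma 4.3.**

*(a) For every outcome $q$ in the range, $K\cap W(q)$ is contained in a single component of $W(q)$.*

*(b) The map $T$ takes at least three values on $K^*$.*

*Proof.* We use the fact that every vertex of the intersection of $\Delta$ with a closed half-space lies in $E$.

(a) Let $\widehat W=\{z\in\Delta:z\cdot q<U(z)\}$ and $\Sigma=\{z\in E:z\cdot q\le t\}$. Since $U>t$ on $E$, we have $\Sigma\subseteq\widehat W$. Each point of $\Sigma$ is joined within $\Sigma$ to a vertex $e_j$ with $q_j\le t$, and any two such vertices are joined by an edge in $\Sigma$. So $\Sigma$ is path-connected.

Take $z\in K\cap W(q)$ and let $q'=f(z,z)$. Then $z\cdot q<t$ and $z\cdot(q'-q)>0$. Let $v$ be a vertex of the polytope $\{v\in\Delta:v\cdot q\le t\}$ that maximizes $v\cdot(q'-q)$. Then $v\in\Sigma$. Every point of $[z,v]$ strictly prefers $q'$ to $q$, so this segment lies in $\widehat W$.

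Any two points of $K\cap W(q)$ are therefore joined by a path in $\widehat W$. As $\widehat W$ is open in $\Delta$, we can push the path slightly into $D$ while keeping its endpoints.

(b) Suppose the only values are $q^1$ and $q^2$, possibly equal. By continuity, $U$ agrees on $K$ with $\ell(z)=\max\{z\cdot q^1,z\cdot q^2\}$. The function $\ell$ is linear on each side of a hyperplane, so it attains its minimum over $\Delta$ at some $v\in E$.

Take $z\in K$. By convexity, $\ell<t$ on $[z,v]$. Since $U(v)>t$, this segment has a first point $z'$ with $U(z')=t$. This point is a limit of points of $K$, so $\ell(z')=t$, a contradiction. □

When $K\cap W(q)$ is nonempty, call the component in (a) the *main component* of $W(q)$. Lemmas 4.2 and 4.3(a) give the following statement, which also holds with the agents exchanged.

> $(*)$ If $p$ is regular and agent 2 is unsatisfied at $(p,r)$ for some $r\in K$, then $f(p,\cdot)$ equals $q=f(p,r)$ on the main component of $W(q)$, and in particular on $K\cap W(q)$.

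**Lemma 4.4.** *Theorem 4.1 holds for two agents.*

*Proof.* We first consider $p,r\in K^*$. At least one agent is satisfied at $(p,r)$. Otherwise $p$ and $r$ both lie in $K\cap W(q)$ for $q=f(p,r)$, and $(*)$ gives $f(p,p)=q$, contrary to (2).

Fix $p\in K^*$, and suppose agent 2 is unsatisfied at $(p,r)$ for some $r\in K^*$. That outcome is then $T(p)$. By $(*)$, $f(p,r')=T(p)$ for all $r'\in K^*$ with $T(r')\ne T(p)$. The same holds when $T(r')=T(p)$, because one agent is satisfied. So each $p\in K^*$ is of one of two kinds:

1. $f(p,r)=T(p)$ for all $r\in K^*$;
2. $f(p,r)=T(r)$ for all $r\in K^*$.

Symmetrically, for each $r\in K^*$, the map $f(\cdot,r)$ on $K^*$ is either the constant $T(r)$ or the map $T$.

Suppose $p$ is of the first kind and $p'$ is of the second. Take any $r\in K^*$. If $f(\cdot,r)$ is constant, then $T(r)=f(p,r)=T(p)$. Otherwise $T(r)=f(p',r)=T(p')$. This contradicts Lemma 4.3(b). Exchanging the agents if necessary, we may therefore assume that
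$$f(p,r)=T(p)\qquad(p,r\in K^*). \tag{4}$$
By (4), Lemma 4.3(b) and $(*)$, each $p\in K^*$ has $f(p,\cdot)=T(p)$ on the main component of $W(T(p))$.

Now let $r$ be any regular type, not necessarily in $K$. We claim that if $p,p'\in K^*$ and $T(p)\ne T(p')$, then agent 1 is satisfied at $(p,r)$ or at $(p',r)$.

Say $r\cdot T(p')\ge r\cdot T(p)$. Every point of $[p',r]$ other than $r$ strictly prefers $T(p')$ to $T(p)$. Also $r\in W(T(p))$, since otherwise the regular type $r$ would have two best outcomes. So $[p',r]$ lies in $W(T(p))$, and $r$ is in its main component. Hence $f(p,r)=T(p)$, proving the claim.

Suppose agent 1 is unsatisfied at $(p,r)$ for some $p\in K^*$, and let $q=f(p,r)$. By Lemma 4.3(b), choose $p'\in K^*$ with $T(p')\notin\{T(p),q\}$. By $(*)$ with the agents exchanged, $f(p',r)=q$. Agent 1 is then unsatisfied at $(p',r)$ too, contradicting the claim.

So $f(p,r)=T(p)$ for all $p\in K^*$ and all regular $r$. By density, $U_2(r\mid p)=r\cdot T(p)$ on all of $D$, which forces $f(p,r)=T(p)$ for every $r\in D$. Finally, $U_1(\cdot\mid r)=U$ on $K^*$, and hence on $K$ by continuity. □

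### 4.2 Any number of agents

*Proof of Theorem 4.1.* The case $n=1$ is (2), and the case $n=2$ is Lemma 4.4. Let $n\ge3$ and use induction. The two-agent rule $\tilde f(p,r)=f(p,r,\dots,r)$ is GSP. By (2), it has the same function $U$ on $\Delta$. Apply Lemma 4.4 to $\tilde f$, and let $K^*$ refer to this rule.

**Case 1: agent 1 is a dictator on $K$ for $\tilde f$.** Take $p\in K^*$ and any outcome $q=f(p,p_2,\dots,p_n)$. Agents $2,\dots,n$ cannot all gain when they share a true type $r$. So $r\cdot q\le r\cdot T(p)$ for every $r\in D$, which gives $q\le T(p)$ coordinatewise.

If $q\ne T(p)$, all the types $p_2,\dots,p_n$ strictly prefer $T(p)$, because their weights are positive. They can obtain it by reporting a common type, contradicting GSP. Hence $q=T(p)$. By continuity of agent 1's utility in her own type, she is a dictator on $K$ for $f$.

**Case 2: the merged agent is a dictator on $K$ for $\tilde f$.** For each $p\in D$, the rule $f(p,\cdot)$ is GSP for $n-1$ agents. The support function $U^p$ of its range equals $U$ on $K$.

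Let $z\in\Delta$ have $U(z)\ge t$. On a segment from a point of $K$ to $z$, the function $U^p$ starts below $t$, and it equals $t$ at the first point where $U$ does. By convexity, $U^p(z)\ge t$, with strict inequality if $U(z)>t$. So $f(p,\cdot)$ satisfies the hypotheses with the same $t$ and $K$. By induction, it has a dictator $i(p)$ on $K$.

By Lemma 4.3(b), choose $z,z'\in K^*$ and $p_0\in D$ with $p_0\cdot T(z)>p_0\cdot T(z')$. Suppose $i(p)\ne i(p_0)$ for some $p$. Let agent $i(p)$ report $z$ and agent $i(p_0)$ report $z'$. Then agent 1, with type $p_0$, changes the outcome from $T(z')$ to $T(z)$ by reporting $p$, a contradiction. So $i(p)$ is constant, and this agent is a dictator on $K$ for $f$. □

### 4.3 The lower bound

**Theorem 4.2.** *Let $n\ge2$. In the known-positions setting, every randomized GSP mechanism has approximation ratio at least $(1-\frac1n)\frac mk$ if $k\ge2$, and at least $\frac m2$ if $k=1$. If $k\ge2$ and the mechanism is anonymous, the ratio is at least $\frac mk$. These bounds hold on instances in which all agents are at any one prescribed position.*

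*Proof.* Restrict the mechanism to types in $D$, and let $f$ be the resulting GSP rule. By (1), the type $u=(\frac1m,\dots,\frac1m)$ has $U(u)\le k/m$. Fix $t>k/m$, so that $K=\{p\in D:U(p)<t\}$ is nonempty.

**Case 1: some $r\in E$ has $U(r)\le t$.** Give all agents a common type in $D$ that tends to $r$. In the limit, $SU\le nt$. If $k\ge2$, the optimum builds the facilities supported by $r$ at the common position, so $OPT$ tends to $n$. If $k=1$, it tends to at least $n/2$. The ratio is at least $1/t$ or $1/(2t)$, respectively.

**Case 2: $U>t$ on $E$.** By Theorem 4.1, some agent is a dictator on $K$. Give her a type $p\in K$ at which $U$ is differentiable. The outcome is then $q=T(p)$, whatever types the others report.

Since $p\cdot q<t$, some $j$ has $q_j<t$. Let the types of all other agents tend to $e_j$. In the limit, $SU\le nt$ and $OPT\ge n-1$. The ratio is at least $(1-\frac1n)/t$.

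An anonymous mechanism cannot be in Case 2. Every agent would be a dictator on $K$, and by Lemma 4.3(b) two of them could demand different outcomes. Letting $t\downarrow k/m$ proves all the claims. □

For anonymous mechanisms with $k\ge2$, the hard instances are unanimous. Everyone lives at the same place and puts almost all her weight on the same two facilities, and the budget covers both. The mechanism still cannot beat a uniformly random choice.

## 5 GENERAL SETTING

We now give upper bounds that hold when both positions and preferences are private.

### 5.1 The blind lottery

The first mechanism combines a uniform choice of facilities, as in [7, Mechanism 5.2], with the median rule [12].

**Mechanism 5.1.** *Choose a set of $k$ facilities uniformly at random, and locate all of them at the left median $y$ of the reported positions.*

**Theorem 5.1.** *Mechanism 5.1 is anonymous and GSP. Its approximation ratio is at most $2m/k$, and at most $m/k$ on instances with a common position.*

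*Proof.* Agent $i$ has expected utility $\frac km(1-|x_i-y|)$, whatever her preference. A coalition that moves the median to the right contains an agent with $x_i\le y$, and she loses. Moves to the left are symmetric. So the mechanism is GSP.

The median minimizes total distance, so $\sum_i|x_i-y|\le\sum_i|x_i-\frac12|\le n/2$. Hence $SU\ge kn/(2m)$. With a common position, $SU=kn/m$. Since $OPT\le n$, both bounds follow. □

The analysis is tight for $k\ge2$ and even $n$. Put half of the agents at 0 with preference $e_1$, and half at 1 with preference $e_2$. Then $OPT=n$ and $SU=kn/(2m)$.

### 5.2 Choosing one facility

When $k=1$, a single vote improves the constant. It is also safe against coalitions, because there is no second decision to trade for. We apply a two-candidate lottery, of the kind studied in [2], to two halves of the facilities.

**Mechanism 5.2.** *Let $k=1$ and let $m$ be even. Fix a set $A$ of $m/2$ facilities, and let $s$ be the fraction of agents whose total weight $p_i(A)$ exceeds $\frac12$. With probability $\varphi=(1+4s)/6$, choose a uniformly random facility in $A$. Otherwise choose a uniformly random facility outside $A$. Locate it at $\frac12$.*

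**Theorem 5.2.** *Mechanism 5.2 is GSP with approximation ratio at most $3m/2$. In particular, its ratio is at most 3 for $m=2$.*

*Proof.* The output depends only on $\varphi$. The utility of agent $i$ is affine in $\varphi$, and its slope has the sign of $p_i(A)-\frac12$. A coalition that raises $s$ contains an agent with $p_i(A)\le\frac12$, who does not gain. One that lowers $s$ contains an agent with $p_i(A)>\frac12$, who loses.

Let $\delta=\frac2n\sum_ip_i(A)-1$. Then $s-1\le\delta\le s$ and $OPT\le n(1+|\delta|)/2$. Every agent is within distance $\frac12$ of the facility, so
$$SU\ge\frac n{2m}\Big(1+\tfrac23(2s-1)\delta\Big).$$
The bounds on $\delta$ give $(2s-1)\delta\ge2\delta^2-|\delta|$. Moreover,
$$1+\tfrac23(2\delta^2-|\delta|)=\tfrac23(1+|\delta|)+\tfrac13(1-2|\delta|)^2.$$
Hence $SU\ge n(1+|\delta|)/(3m)\ge\frac2{3m}OPT$. □

If the agents share a known position, building there instead gives ratio at most $3m/4$. So the bound $(1-\frac1n)\frac mk$ of Theorem 4.2 does not extend to $k=1$ on such instances.

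### 5.3 Individual strategy-proofness

Finally, we adapt the harmonic rule [2, 3] to show that the lower bound depends on coalitions.

**Mechanism 5.3.** *With probability $\frac12$, choose $k$ facilities uniformly at random. Otherwise pick an agent uniformly at random, and rank the facilities by her reported weights, breaking ties by index. Choose her $\ell$-th facility with probability $1/(\ell H_m)$, and add $k-1$ of the others uniformly at random. In both cases, locate the facilities at $\frac12$.*

**Theorem 5.3.** *Mechanism 5.3 is SP with approximation ratio at most $2\sqrt{mH_m}$.*

*Proof.* An agent's report matters only when she is picked. The probability that a facility is built then decreases with its rank, so reporting her true ranking is optimal.

Let $w_j=\frac1n\sum_ip_{i,j}$ and $\omega=OPT/n$. The $k$ largest values $w_j$ sum to at least $\omega$, so $\sum_jw_j^2\ge\omega^2/k$. An agent's $\ell$-th largest weight is at most $1/\ell$. Therefore the second branch builds $F_j$ with probability at least $w_j/H_m$. It follows that
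$$\frac{SU}n\ge\frac14\Big(\frac km+\frac{\omega^2}{kH_m}\Big)\ge\frac{\omega}{2\sqrt{mH_m}}.\qquad\square$$

## 6 CONCLUSIONS AND OPEN PROBLEMS

With private fractional preferences, the best ratio of a randomized GSP mechanism is $\Theta(m/k)$, and a lottery that ignores preferences attains it. When $k\ge2$ and the agents share a position, that lottery is exactly optimal among anonymous GSP mechanisms.

Three questions remain.

First, for $k\ge2$ and arbitrary positions, our bounds differ by a factor that tends to 2 as $n$ grows. Agents at different positions value different linear functions of the outcome, so Theorem 4.1 does not apply to them jointly. We do not know whether $2m/k$ is optimal.

Second, the constant for $k=1$ is open. In particular, we do not know whether 3 is optimal for one facility out of two.

Third, Proposition 3.1 reopens the known-preferences setting. The ratio $4/3$ of [7] stands for SP mechanisms, but we do not know whether it can be achieved by a mechanism that is GSP in expectation.
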